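# A Dimension-Free Convergence Rate for Spatial Hypercube Queueing Models with Arbitrary Service Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional probability update (CPU) algorithm of Hua, Luo, Swersey and Wen solves the hypercube queueing model one layer at a time. Its geometric convergence was proved under an assumption that, at fixed utilization, forces the service rates to agree up to an error exponentially small in the number of units $N$. The guaranteed rate is then exponentially close to one. We remove the assumption and obtain a rate that does not involve $N$. Let $a$ be the arrival rate divided by the smallest service rate. For all service rates, preference lists and starting points, the algorithm with exact inner solves has error at most $\theta\rho^k$ after $k$ iterations, where $\rho^2=1-1/((1+a)(1+4a))$. The prefactor $\theta$ depends on $N$ and on the rates. The main tool is a dimension-free Poincaré inequality for the stationary distribution. For homogeneous service rates we determine the worst-case rate exactly: it is at most $a/(1+a)$ and tends to this value as $N\to\infty$. A linear variant of the algorithm has error at most $2N(a/(1+a))^k$ for arbitrary service rates.

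*Key words:* hypercube queueing model, heterogeneous servers, aggregation/disaggregation, Poincaré inequality

## 1. Introduction

An ambulance or police call is assigned according to where it originates and which units are free. Evaluating such a system therefore requires the joint status of all $N$ units. The hypercube model of Larson (1974) describes this status by a Markov chain on $2^N$ states, whose stationary distribution gives workloads and response times. Larson solved the balance equations by an iteration over hyperplanes. Larson (1975) and Jarvis (1985) developed approximations for larger fleets.

Hua et al. (2026) introduced the CPU algorithm, which allows every unit its own service rate. It groups the states into layers by the number of busy units and updates the conditional distribution on each layer. Their Theorem 1 gives geometric convergence provided that certain constants $\Phi_n$ are below one. They observed convergence in all their experiments, but the condition is restrictive. With 20 units at utilization $0.5$, it requires the service rates to agree to about four parts in a million, and the guaranteed rate exceeds $1-5\times10^{-8}$ (Section 5).

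The CPU algorithm is related to iterative aggregation/disaggregation (Takahashi 1975, Koury et al. 1984). For that family, Marek and Pultarová (2006) proved global convergence under restrictive conditions and gave examples of failure. Earle and Van Koten (2022) proved local convergence under weak conditions. Their rate bounds involve singular values in a norm weighted by the unknown stationary distribution. These results do not give an explicit rate for the hypercube model, which in general is neither reversible nor of product form.

Our main contribution is such a rate. Let $a=\lambda/\nu_{\min}$ be the ratio of the arrival rate to the smallest service rate. Theorem 1 shows that the CPU algorithm converges from every starting point, for all service rates and preference lists, at rate at most
$$\rho=\Big(1-\frac1{(1+a)(1+4a)}\Big)^{1/2}.\tag{1}$$
As in Hua et al. (2026), the inner loop is taken to its limit. The rate depends on the system only through $a$, although the prefactor depends on $N$ and on all the rates. The proof rests on a Poincaré inequality with a constant free of $N$, which we obtain by writing the law of the system as a mixture of product measures.

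We also show that dependence on $a$ is unavoidable. For homogeneous service rates, Theorem 2 identifies the exact worst-case rate for every $N$ and shows that it tends to $a/(1+a)$. Finally, Theorem 3 shows that a Gauss–Seidel sweep without aggregation achieves the rate $a/(1+a)$, with prefactor $2N$, for arbitrary service rates.

Several of our tools are classical. We use path coupling (Bubley and Dyer 1997), variance bounds derived from contraction (Ollivier 2009), intertwining of Markov processes (Rogers and Pitman 1981), the standard proof of Hardy's inequality, and the decrease of relative entropy under a Markov kernel (Cover and Thomas 2006).

Section 2 describes the model. Section 3 analyzes the CPU algorithm and Section 4 its linear variant. Section 5 compares the bounds with the earlier one, and Section 6 concludes. Complete proofs are in the E-Companion.

## 2. The Spatial Hypercube Queueing Model

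### 2.1. Model

There are $N\ge2$ units and $J$ demand nodes. Calls form a Poisson process of rate $\lambda>0$, and each comes from node $j$ with probability $f_j$. Node $j$ ranks all the units in a list $\zeta_j(1),\dots,\zeta_j(N)$. A call takes the first free unit on its list and is lost if there is none. Unit $i$ has exponential service times with rate $\nu_i>0$. We write
$$\nu_{\min}=\min_i\nu_i,\qquad S=\sum_i\nu_i,\qquad a=\frac{\lambda}{\nu_{\min}},\qquad r=\frac a{1+a}.$$

A state is the set $x\subseteq[N]=\{1,\dots,N\}$ of busy units, and $\mu_x=\sum_{i\in x}\nu_i$ is its total service rate. Let $A_jx$ be the state after a call from node $j$, so that $A_j[N]=[N]$. Define
$$U(x,y)=\sum_jf_j\mathbf 1\{A_jx=y\},\qquad M(y,y\setminus i)=\nu_i\ \ (i\in y),\qquad D=\operatorname{diag}(\lambda+\mu_x),$$
with all other entries of $M$ equal to zero. The generator is $Q=\lambda U+M-D$.

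Distributions are row vectors, and $Pg=\sum_xP(x)g(x)$. The chain is irreducible, so it has a unique stationary distribution $\pi>0$, which satisfies
$$\pi D=\lambda\pi U+\pi M.\tag{2}$$
For a function $g$ we put $\nabla_ig(x)=g(x)-g(x\setminus i)$, which vanishes if $i\notin x$.

### 2.2. Model Reformulation

Layer $n$ is $\mathscr C_n=\{x:|x|=n\}$. Let $\bar\pi(n)=\pi(\mathscr C_n)$, and let $\pi_n$ be $\pi$ conditioned on $\mathscr C_n$.

Consider any family $p=(p_0,\dots,p_N)$ of probability vectors on the layers. It defines a birth-death process whose stationary distribution $m$ is determined by
$$\lambda\,m(n-1)=(p_n\mu)\,m(n),\qquad n=1,\dots,N.\tag{3}$$
We call $\mathcal P(p)=\sum_nm(n)p_n$ the *assembled distribution*. Under $\pi$ the flows between adjacent layers balance, so the family $(\pi_n)$ gives $m=\bar\pi$ and assembles to $\pi$.

**Remark 1.** Suppose that calls can wait, in a finite buffer or in an infinite buffer with $\lambda<S$. The queue is entered and left only through the state $[N]$. Hence the conditional distributions $\pi_n$ are unchanged, and our bounds on them apply to these systems too.

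## 3. Algorithm and Convergence Analysis

### 3.1. CPU Algorithm

The algorithm starts from probability vectors $p_n^0$ on the layers. Hua et al. (2026) take them uniform, and we allow any choice. Layers $0$ and $N$ are single states and are never updated. Iteration $k\ge1$ solves, for $n=1,\dots,N-1$ in turn,
$$(\lambda+\mu_x)\,p_n^k(x)=\mu^k(n)\,(p_{n-1}^kU)(x)+\frac{\lambda}{\mu^{k-1}(n+1)}\,(p_{n+1}^{k-1}M)(x),\qquad x\in\mathscr C_n,\tag{4}$$
where $\mu^k(n)=p_n^k\mu$. The output is $P^k=\mathcal P(p^k)$. By (2) and (3), the family $(\pi_n)$ is a fixed point of (4).

The scalar $\mu^k(n)$ depends on $p_n^k$, and Hua et al. find it by an inner loop. Their theorem and ours concern the limit of that loop, which has a closed form. The vectors $\alpha=p_{n-1}^kU$ and $\beta=p_{n+1}^{k-1}M/\mu^{k-1}(n+1)$ are probability vectors on $\mathscr C_n$. With $\tau(x)=\mu_x/(\lambda+\mu_x)$, the inner loop iterates the contraction $s\mapsto s\,(\alpha\tau)+\lambda\,(\beta\tau)$. Thus
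$$\mu^k(n)=\frac{\lambda\,(\beta\tau)}{1-\alpha\tau}.$$
Summing (4) over $x$ shows that $p_n^k$ is a probability vector.

### 3.2. Convergence Analysis

We first establish two properties of the model and one of the algorithm. Construct the chain from the stream of calls and from independent Poisson clocks of rates $\nu_i$, where a ring of clock $i$ frees unit $i$. Let $X_t^x$ be the resulting process started from $x$.

**Lemma 1 (Coupling).** *Let $i\in y$ and $x=y\setminus i$. At all times $X_t^x\subseteq X_t^y$, and the two states differ in at most one unit. Given the entire stream of calls, the probability that they differ at time $t$ is at most $e^{-\nu_{\min}t}$. Moreover, $|A_jx\,\triangle\,A_jy|\le|x\,\triangle\,y|$ for all states $x,y$ and all $j$.*

For a reversible chain, such a coupling would immediately give a Poincaré inequality. Here a separate argument is needed.

**Lemma 2 (Dimension-Free Poincaré Inequality).** *For all service rates and preference lists, every function $g$ satisfies*
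$$\operatorname{Var}_\pi(g)\le(5+4a)\sum_x\pi(x)\sum_{i\in x}\big(\nabla_ig(x)\big)^2.$$

**Proof** (Sketch): An observer who sees only the calls and the units dispatched regards the units as independent. We split the variance into the variance of this product measure and the variance of its mean. The first part tensorizes. The second is created only at calls, and a Hardy inequality along the preference list bounds it without a factor of $N$. Lemma 1 then sums the contributions of past calls. See §EC.2. ∎

For the algorithm, it is useful to read the iterates along diagonals. For $t\ge N$ define
$$q_n^t=p_n^{t-n},\qquad V_t=\sum_{n=0}^N\bar\pi(n)\,\mathrm{KL}(\pi_n\|q_n^t),\qquad F_t=\log\frac{\mathcal P(q^t)}{\pi},$$
where $\mathrm{KL}(p\|q)=\sum_xp(x)\log(p(x)/q(x))$. Let $\phi(u)=e^u-1-u\ge0$ and $b=\lambda\nu_{\min}/(S(\lambda+S))<1$.

**Lemma 3 (Entropy Dissipation).** *For $t\ge N$, all entries of $q_n^t$ and $\pi_n$ are at least $b^N$. For $t\ge N+1$,*
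$$\lambda\,(V_{t-1}-V_t)\ \ge\ \sum_x\pi(x)\sum_{i\in x}\nu_i\,\phi\big(\nabla_iF_t(x)\big).$$

**Proof** (Sketch): Passing from one diagonal to the next is exactly one aggregation/disaggregation step for the chain observed just before calls. The layer masses cancel from the change in relative entropy. What remains is a sum of nonnegative terms over transitions, and we keep those of the service completions. See §EC.3. ∎

**Theorem 1 (Geometric Convergence for Arbitrary Service Rates).** *Let $N\ge2$ and $\lambda,\nu_1,\dots,\nu_N>0$, and let $\rho$ be given by (1). There is a finite $\theta$, depending only on $N,\lambda,\nu_1,\dots,\nu_N$, with the following property. For all demand fractions, preference lists and starting vectors, the iterates (4) satisfy*
$$\max_n\|p_n^k-\pi_n\|_1+\|P^k-\pi\|_1\le\theta\rho^k\qquad\text{for all }k\ge0.$$

**Proof** (Sketch):

1. Lemmas 2 and 3 give $V_t\le a(5+4a)e^{2\Omega_t}(V_{t-1}-V_t)$, where $\Omega_t=\max F_t-\min F_t$.
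2. The $\Omega_t$ are bounded, so $V_t$ decays at some geometric rate. This makes the $\Omega_t$ summable.
3. The product of the factors $e^{2\Omega_t}$ is therefore finite, and $V_t=O(\rho^{2t})$. Pinsker's inequality finishes the proof.

See §EC.4. ∎

For homogeneous rates the worst case can be found exactly. Let $T$ be the nonnegative $(N-1)\times(N-1)$ matrix for which $v'=Tv$ means
$$(a+n)\,v_n'=(n-1)\,v_{n-1}'+a\,v_{n+1},\qquad n=1,\dots,N-1,\tag{5}$$
with $v_0'=v_N=0$. Let $r_N$ be its spectral radius.

**Theorem 2 (Homogeneous Setting).** *Suppose that all service rates are equal. The following hold, with $1\le n\le N-1$ and $k\ge0$.*

1. *(Upper Bound.) For all preference lists and starting vectors,*
$$\|p_n^k-\pi_n\|_1\le2n\,(T^k\mathbf 1)_n\le2n\,r^k.$$
2. *(Lower Bound.) If the same unit is last on every list and the start is uniform, then*
$$\|p_n^k-\pi_n\|_1\ge\frac{2n\,(T^k\mathbf 1)_n}{N(1+a)}.$$
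3. *(Worst-Case Rate.) The worst-case convergence rate equals $r_N$. It satisfies $r_N\le r$, and $r_N\to r$ as $N\to\infty$ with $a$ fixed.*

**Proof** (Sketch): The Wasserstein error on layer $n$, divided by $n$, satisfies (5) as an inequality. In the setting of part 2, the error in the probability that the last unit is busy, divided by $n$, satisfies (5) exactly. See §EC.5. ∎

Consequently, the best rate in Theorem 1 that depends on $a$ alone lies between $a/(1+a)$ and $\rho$.

### 3.3. Complexity Analysis

Once the transition coefficients are available, an iteration takes $O(N2^N)$ operations. By Theorem 1, the error is at most $\epsilon$ as soon as
$$k\ge2(1+a)(1+4a)\log(\theta/\epsilon).$$
In the homogeneous case, $k\ge(1+a)\log(2N/\epsilon)$ suffices.

The value of $\theta$ given by our proof is very large. For heterogeneous rates, Theorem 1 thus bounds the asymptotic number of iterations per digit of accuracy, but it does not give a polynomial bound on the initial phase. The next section gives a fully explicit bound for a variant of the algorithm, and a stopping rule that does not use $\theta$.

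## 4. Linear Solution Algorithm

Dropping the layer normalizations leads to a Gauss–Seidel-type iteration for (2); see Stewart (1994) for such methods. Starting from a probability vector $\tilde P^0$, solve
$$(\lambda+\mu_x)\tilde P^k(x)=\lambda(\tilde P^{k-1}U)(x)+(\tilde P^kM)(x),\qquad x\in\mathscr C_n,\tag{6}$$
for $n=N,N-1,\dots,0$. A sweep costs $O(N2^N)$ operations. The states of one layer do not depend on each other and can be updated in parallel.

**Theorem 3 (Explicit Error Bounds).** *The following hold for all service rates and preference lists.*

1. *The iterates (6) satisfy $\|\tilde P^k-\pi\|_1\le2Nr^k$.*
2. *Every probability vector $P$ satisfies $\|P-\pi\|_1\le(1+\log N)\,\|PQ\|_1/\nu_{\min}$.*

Both parts follow from Lemma 1; see §EC.6. Part 2 applies in particular to the CPU output $P^k$, and it certifies the error at the cost of one more sweep.

## 5. Comparison with the Earlier Bound

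Let $\underline\mu_n$ and $\overline\mu_n$ be the minimum and maximum of $\mu_x$ on $\mathscr C_n$, and let $\gamma_n=\overline\mu_n/\underline\mu_n$. The constants of Hua et al. (2026) can be written recursively as
$$\Phi_0=0,\qquad\Phi_n=\frac{\overline\mu_n\Phi_{n-1}+\lambda\gamma_{n+1}}{\lambda+\underline\mu_n}.\tag{7}$$
Their Assumption 3.1 is that $\Phi_n<1$ for $1\le n\le N-1$. Their rate $\Phi$ is the largest of the $\Phi_n$. Since $\Phi\ge\Phi_1=\gamma_2r\ge r$, the rates in Theorems 2 and 3 are never worse than $\Phi$.

**Proposition 1.** *Let $N\ge3$, $\bar\nu=S/N$, $\bar a=\lambda/\bar\nu$ and $\Pi_n=\prod_{j=1}^nj/(j+\bar a)$. If $\Phi_n<1$ for $1\le n\le N-1$, then*
$$1-\Phi\le\Pi_{N-1},\qquad\frac{\max_i\nu_i-\nu_{\min}}{\bar\nu}<\frac{(N-1)(N-2)}{\bar a}\,\Pi_{N-3}.$$

The proof is in §EC.7. At fixed utilization $\bar a/N$, both right-hand sides are exponentially small in $N$. In the same regime, $1-\rho$ is of order $N^{-2}$ as long as $\bar\nu/\nu_{\min}$ stays bounded.

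For example, take $N=20$ and $\bar a=10$. Then $\Pi_{17}=1/\binom{27}{10}$ and $\Pi_{19}=1/\binom{29}{10}$, which gives the following comparison.

| Result | Service rates | One minus the guaranteed rate |
|---|---|---|
| Hua et al. (2026), CPU | relative spread necessarily below $4.1\times10^{-6}$ | below $5\times10^{-8}$ |
| Theorem 1, CPU | any; evaluated for $\nu_{\min}\ge0.8\bar\nu$ | above $7\times10^{-4}$ |
| Theorem 2, CPU | equal | at least $1/11$ |
| Theorem 3, linear | any; evaluated for $\nu_{\min}\ge0.8\bar\nu$ | at least $2/27$ |

The earlier bound can still be better than $\rho$ in very light traffic. For a fixed system with $\lambda\to0$, $\Phi$ is of order $\lambda$ and $\rho$ is of order $\sqrt\lambda$.

## 6. Conclusion

The CPU algorithm with exact inner solves needs no restriction on the service rates, and its convergence rate is bounded in terms of $a=\lambda/\nu_{\min}$ alone. The worst-case rate is known exactly for homogeneous systems.

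Two questions remain open for heterogeneous systems. One is whether the CPU algorithm always attains the rate $a/(1+a)$ of its linear variant. The other is whether its initial phase has polynomial length.

## References

Bubley R, Dyer M (1997) Path coupling: A technique for proving rapid mixing in Markov chains. *Proc. 38th IEEE Symposium on Foundations of Computer Science*, 223–231.

Cover TM, Thomas JA (2006) *Elements of Information Theory*, 2nd ed. (Wiley).

Earle G, Van Koten B (2022) Aggregation methods for computing steady-states in statistical physics. arXiv:2209.11164.

Efron B, Stein C (1981) The jackknife estimate of variance. *Annals of Statistics* 9(3):586–596.

Hua C, Luo J, Swersey AJ, Wen Y (2026) A geometrically convergent solution to spatial hypercube queueing models. arXiv:2603.03019.

Jarvis JP (1985) Approximating the equilibrium behavior of multi-server loss systems. *Management Science* 31(2):235–239.

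Koury JR, McAllister DF, Stewart WJ (1984) Iterative methods for computing stationary distributions of nearly completely decomposable Markov chains. *SIAM Journal on Algebraic and Discrete Methods* 5(2):164–186.

Larson RC (1974) A hypercube queuing model for facility location and redistricting in urban emergency services. *Computers & Operations Research* 1(1):67–95.

Larson RC (1975) Approximating the performance of urban emergency service systems. *Operations Research* 23(5):845–868.

Marek I, Pultarová I (2006) A note on local and global convergence analysis of iterative aggregation-disaggregation methods. *Linear Algebra and its Applications* 413:327–341.

Ollivier Y (2009) Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis* 256(3):810–864.

Rogers LCG, Pitman JW (1981) Markov functions. *Annals of Probability* 9(4):573–582.

Stewart WJ (1994) *Introduction to the Numerical Solution of Markov Chains* (Princeton University Press).

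Takahashi Y (1975) A lumping method for numerical calculations of stationary distributions of Markov chains. Research Report B-18, Tokyo Institute of Technology.

---

# E-Companion: Proofs

## EC.1. Proof of Lemma 1

Let $x=y\setminus i$ with $i\in y$, and let $l$ be the first unit on list $j$ that is free in $x$.

- If $l\ne i$, then $l$ is also the first free unit in $y$, and the two states still differ in $i$ after the call.
- If $l=i$, then $A_jx=y$, while $A_jy$ is $y$ with at most one unit added.

In both cases $A_jx\subseteq A_jy$, and the difference is at most one unit. Applying this along a shortest path in the hypercube gives the last claim of the lemma.

A ring of the clock of the differing unit makes the two states equal. Any other ring preserves the difference, and equal states remain equal. This proves the first claim.

Given the calls, let $u(t)$ be the probability that the states differ at time $t$. It does not increase at a call, and between calls $u'\le-\nu_{\min}u$. Hence $u(t)\le e^{-\nu_{\min}t}$. ∎

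## EC.2. Proof of Lemma 2

Write $\Gamma g(x)=\max_i(\nabla_ig(x))^2$ and $g_t=e^{tQ}g$.

**Step 1: decay of the gradient.** Let $Z_t$ count the calls in $[0,t]$, including lost ones. Let $i\in y$, and let $\mathcal E$ be the event that $X_t^y\ne X_t^{y\setminus i}$. On $\mathcal E$, the second state is the first with one unit removed. By the Cauchy–Schwarz inequality,
$$(\nabla_ig_t(y))^2\le\Big(\mathbb E\big[\mathbf 1_{\mathcal E}\sqrt{\Gamma g(X_t^y)}\,\big]\Big)^2\le\mathbb E\big[r^{-Z_t}\mathbf 1_{\mathcal E}\big]\;\mathbb E\big[r^{Z_t}\,\Gamma g(X_t^y)\big].$$
By Lemma 1, the first factor is at most $\exp\{\lambda t(1/r-1)-\nu_{\min}t\}=1$. The second factor equals $(e^{tQ_r}\Gamma g)(y)$, where $Q_r=r\lambda U+M-D$. Therefore
$$\Gamma g_t\le e^{tQ_r}\Gamma g\le e^{-\lambda(1-r)t}\max_x\Gamma g(x).\tag{EC.1}$$
By (2), $\pi Q_r=-(1-r)\lambda\pi U$. Since $1/(1-r)=1+a$, we obtain
$$\lambda\int_0^\infty\pi U\,\Gamma g_t\,dt\le-(1+a)\int_0^\infty\pi Q_re^{tQ_r}\Gamma g\,dt=(1+a)\,\pi\Gamma g.\tag{EC.2}$$

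**Step 2: a mixture of product measures.** For $z\in[0,1]^N$, let $B_z$ be the law under which the units are busy independently with probabilities $z_i$. The function $\hat g(z)=B_zg$ is affine in each coordinate, and
$$z_i\,\partial_i\hat g(z)=B_z\nabla_ig.\tag{EC.3}$$

For $0\le h\le N$, let $z^{j,h}$ be $z$ with the coordinates $\zeta_j(1),\dots,\zeta_j(h)$ set to one, and put $z^{j,N+1}=z^{j,N}$. Define
$$w_{j,h}(z)=(1-z_{\zeta_j(h)})\prod_{l<h}z_{\zeta_j(l)}\quad(1\le h\le N),\qquad w_{j,N+1}(z)=\prod_iz_i.$$
Under $B_z$, the first free unit on list $j$ has rank $h$ with probability $w_{j,h}(z)$, where $h=N+1$ means that no unit is free. Given this event, the state after the call has law $B_{z^{j,h}}$. Hence
$$B_zU=\sum_jf_j\sum_{h=1}^{N+1}w_{j,h}(z)\,B_{z^{j,h}}.\tag{EC.4}$$

Define a process $Y_t$ on $[0,1]^N$ with $Y_0=0$ as follows. Coordinate $i$ decays exponentially at rate $\nu_i$. At the points of a Poisson process of rate $\lambda$, the process jumps from $z$ to $z^{j,h}$ with probability $f_jw_{j,h}(z)$. On smooth functions its generator is
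$$\mathcal L\psi(z)=-\sum_i\nu_iz_i\,\partial_i\psi(z)+\lambda\sum_{j,h}f_jw_{j,h}(z)\big(\psi(z^{j,h})-\psi(z)\big).$$
Since $Qg=\lambda(Ug-g)-\sum_i\nu_i\nabla_ig$, equations (EC.3) and (EC.4) give $\mathcal L\hat g=\widehat{Qg}$.

Fix $L>0$ and put $\psi(s,z)=B_zg_{L-s}$. Then $(\partial_s+\mathcal L)\psi=0$, so Dynkin's formula gives $\mathbb E\,\hat g(Y_L)=g_L(\emptyset)$. Since $g$ and $L$ are arbitrary,
$$\mathbb E\,B_{Y_s}=\sigma_s\qquad(s\ge0),\tag{EC.5}$$
where $\sigma_s$ is the law of $X_s^\emptyset$.

In $(\partial_s+\mathcal L)\psi^2$ only the squared jumps remain, and $\psi(0,Y_0)$ is deterministic. A second use of Dynkin's formula gives
$$\operatorname{Var}\hat g(Y_L)=\lambda\int_0^L\mathbb E\,\mathcal J(g_{L-s},Y_s)\,ds,\tag{EC.6}$$
where
$$\mathcal J(g,z)=\sum_{j,h}f_jw_{j,h}(z)\big(\hat g(z^{j,h})-\hat g(z)\big)^2.$$

**Step 3: a Hardy inequality along the list.** We claim that, for every $g$ and $z$,
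$$\mathcal J(g,z)\le4\,B_zU\,\Gamma g.\tag{EC.7}$$
Fix $j$, and write $i_h=\zeta_j(h)$ and $w_h=w_{j,h}(z)$. Put $H_h=\hat g(z^{j,h})-\hat g(z)$, so that $H_0=0$ and $H_{N+1}=H_N$. For $1\le h\le N$ put
$$d_h=B_{z^{j,h}}\nabla_{i_h}g,\qquad s_h=\sum_{l=h}^{N+1}w_l=\prod_{l<h}z_{i_l}.$$
Coordinate $i_h$ of $z^{j,h}$ equals one, so (EC.3) gives $H_h-H_{h-1}=(1-z_{i_h})d_h$. Summation by parts and the inequality $u^2-v^2\le2u(u-v)$ yield
$$\sum_{h=1}^{N+1}w_hH_h^2=\sum_{h=1}^Ns_h(H_h^2-H_{h-1}^2)\le2\sum_{h=1}^Ns_h(1-z_{i_h})H_hd_h=2\sum_{h=1}^Nw_hH_hd_h.$$
By Cauchy–Schwarz,
$$\sum_{h=1}^{N+1}w_hH_h^2\le4\sum_{h=1}^Nw_hd_h^2.$$
By Jensen's inequality, $d_h^2\le B_{z^{j,h}}\Gamma g$. Averaging over $j$ and using (EC.4) proves (EC.7).

**Step 4: the total variance.** The Efron–Stein inequality states that, under a product measure, the variance is at most the sum over coordinates of the expected variance given all the other coordinates. Thus
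$$\operatorname{Var}_{B_z}(g)\le\sum_i(1-z_i)\,B_z(\nabla_ig)^2\le B_z\sum_i(\nabla_ig)^2.$$
The law of total variance and (EC.5)–(EC.7) now give
$$\operatorname{Var}_{\sigma_L}(g)=\mathbb E\operatorname{Var}_{B_{Y_L}}(g)+\operatorname{Var}\hat g(Y_L)\le\sigma_L\sum_i(\nabla_ig)^2+4\lambda\int_0^L\sigma_{L-t}U\,\Gamma g_t\,dt.$$
Let $L\to\infty$. Then $\sigma_L\to\pi$, and (EC.1) justifies dominated convergence. By (EC.2),
$$\operatorname{Var}_\pi(g)\le\pi\sum_i(\nabla_ig)^2+4(1+a)\,\pi\Gamma g.$$
The lemma follows because $\Gamma g\le\sum_i(\nabla_ig)^2$. ∎

## EC.3. Proof of Lemma 3

**Lower bound.** Let $t\ge N$, $1\le n\le N-1$, $x\in\mathscr C_n$ and $i\notin x$. In (4) with $k=t-n\ge1$, keep only the transition from $x\cup i$. Since $\mu_x\le S$ and $\mu^{k-1}(n+1)\le S$, this gives
$$q_n^t(x)\ge b\,q_{n+1}^t(x\cup i).$$
The vectors $q_0^t$ and $q_N^t$ have the single entry one, so all entries are at least $b^N$. The same holds for $\pi_n$, because $(\pi_n)$ is a fixed point.

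**The diagonal recursion.** Let $t\ge N+1$. With $k=t-n$, equation (4) reads
$$(\lambda+\mu_x)q_n^t(x)=(q_n^t\mu)\,(q_{n-1}^{t-1}U)(x)+\frac\lambda{q_{n+1}^t\mu}\,(q_{n+1}^tM)(x).\tag{EC.8}$$
Let $m$ solve (3) for the family $q^t$, and set
$$P=\sum_nm(n)q_n^t=\mathcal P(q^t),\qquad R=\sum_nm(n)q_n^{t-1}.$$
We claim that
$$PD=\lambda RU+PM.\tag{EC.9}$$

- On layers $1,\dots,N-1$, multiply (EC.8) by $m(n)$ and use (3).
- At $\emptyset$, the claim is $\lambda m(0)=(q_1^t\mu)m(1)$, which is (3).
- At $[N]$, the claim is $(\lambda+S)m(N)=\lambda m(N-1)+\lambda m(N)$, which is again (3).

**Dissipation.** Write $F=F_t=\log(P/\pi)$ and $G=\log(R/\pi)$. The vectors $P$ and $R$ have the same layer masses, so
$$\pi(F-G)=V_{t-1}-V_t.$$
Put $c(y,x)=\pi(y)M(y,x)$ and $c'(y,x)=\lambda\pi(y)U(y,x)$. For each $x$, equations (EC.9) and (2) give
$$\sum_y\Big[c(y,x)e^{F(y)-F(x)}+c'(y,x)e^{G(y)-F(x)}\Big]=(\lambda+\mu_x)\pi(x)=\sum_y\big[c(y,x)+c'(y,x)\big].$$
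In the following sum, the terms $e^u-1$ of $\phi$ therefore cancel:
$$\begin{aligned}
&\sum_{y,x}\Big[c(y,x)\,\phi\big(F(y)-F(x)\big)+c'(y,x)\,\phi\big(G(y)-F(x)\big)\Big]\\
&\qquad=\sum_{y,x}\Big[c(y,x)\big(F(x)-F(y)\big)+c'(y,x)\big(F(x)-G(y)\big)\Big]\\
&\qquad=\pi\big((\lambda+\mu)F\big)-\pi(\mu F)-\lambda\,\pi G\\
&\qquad=\lambda(V_{t-1}-V_t).
\end{aligned}$$
Dropping the nonnegative terms with $c'$ from the first line proves the lemma. ∎

## EC.4. Proof of Theorem 1

The constants $C_1,C_2,\dots$ below are finite and depend only on $N,\lambda,\nu_1,\dots,\nu_N$. Put $\kappa=a(5+4a)$. Then $1+\kappa=(1+a)(1+4a)$ and $\rho^2=\kappa/(1+\kappa)$.

**Step 1: one-step contraction.** Let $t\ge N+1$, $F=F_t$ and $\Omega_t=\max F-\min F$. Taylor's formula gives
$$\tfrac12e^{-\Omega_t}u^2\le\phi(u)\le\tfrac12e^{\Omega_t}u^2\qquad\text{for }|u|\le\Omega_t.\tag{EC.10}$$
Let $m^t$ denote the layer masses of $\mathcal P(q^t)$. Then $-\pi F=\mathrm{KL}(\bar\pi\|m^t)+V_t\ge V_t$. Since $\pi e^F=1$ and $\log s\le s-1$,
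$$V_t\le-\pi F=\log\pi e^{F-\pi F}\le\pi\phi(F-\pi F)\le\tfrac12e^{\Omega_t}\operatorname{Var}_\pi(F).$$
Apply Lemma 2, the lower bound in (EC.10), and then Lemma 3 with $\nu_i\ge\nu_{\min}$:
$$V_t\le(5+4a)\,e^{2\Omega_t}\sum_x\pi(x)\sum_{i\in x}\phi(\nabla_iF(x))\le\kappa\,e^{2\Omega_t}(V_{t-1}-V_t).$$
Rearranging,
$$V_t\le\frac{\kappa e^{2\Omega_t}}{1+\kappa e^{2\Omega_t}}\,V_{t-1}\le e^{2\Omega_t}\rho^2\,V_{t-1}.\tag{EC.11}$$

**Step 2: the oscillations are summable.** For $t\ge N$ let
$$\eta_t=\max_n\max_{x\in\mathscr C_n}\big|\log(q_n^t(x)/\pi_n(x))\big|.$$
Lemma 3 gives $V_t\le\eta_t\le N\log(1/b)$. Also $|\log(q_n^t\mu/\pi_n\mu)|\le\eta_t$ for $n\ge1$. By (3), $\log(m^t(n)/\bar\pi(n))$ changes by at most $\eta_t$ from one layer to the next. Hence
$$\Omega_t\le(N+2)\eta_t\le C_1.$$
The first inequality in (EC.11) now gives $V_t\le V_N\,\omega^{t-N}$, where $\omega=\kappa e^{2C_1}/(1+\kappa e^{2C_1})<1$.

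Each ratio $\bar\pi(n)/\bar\pi(n-1)$ lies in $[\lambda/S,\lambda/\nu_{\min}]$, so $\min_n\bar\pi(n)\ge1/C_2$. Pinsker's inequality, $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$, yields
$$\|q_n^t-\pi_n\|_1\le\sqrt{2C_2V_t}.\tag{EC.12}$$
All entries are at least $b^N$, so $\eta_t\le b^{-N}\sqrt{2C_2V_t}$. Thus $\Omega_t$ decays geometrically, and $\sum_{t>N}\Omega_t\le C_3$.

**Step 3: the rate.** The second inequality in (EC.11) gives
$$V_t\le e^{2C_3}\,N\log(1/b)\,\rho^{2(t-N)}\qquad(t\ge N).$$
For $k\ge N$ we have $p_n^k=q_n^{k+n}$, so (EC.12) implies
$$\varepsilon_k:=\max_n\|p_n^k-\pi_n\|_1\le C_4\rho^k.$$
Since $\varepsilon_k\le2$, enlarging $C_4$ extends this bound to all $k\ge0$.

It remains to bound the error of the output. Let $m$ be the layer masses of $P^k$. For $n\ge1$ we have $|\log(p_n^k\mu/\pi_n\mu)|\le S\varepsilon_k/\nu_{\min}$. By (3), the function $\log(m/\bar\pi)$ has oscillation at most $NS\varepsilon_k/\nu_{\min}$. Its maximum is nonnegative and its minimum is nonpositive, so the same bound holds for its absolute value. Using $|u-v|\le(u+v)|\log(u/v)|$, we get
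$$\|P^k-\pi\|_1\le\|m-\bar\pi\|_1+\varepsilon_k\le(1+2NS/\nu_{\min})\,\varepsilon_k.$$
This proves the theorem. ∎

## EC.5. Proof of Theorem 2

With a common service rate $\nu$, equation (4) becomes
$$p_n^k=\frac n{a+n}\,p_{n-1}^kU+\frac a{a+n}\,\frac{p_{n+1}^{k-1}M}{(n+1)\nu}.\tag{EC.13}$$
On $\mathscr C_{n+1}$, the kernel $M/((n+1)\nu)$ frees a uniformly chosen busy unit.

**Part 1.** Give each layer the metric $d(x,y)=|x\triangle y|/2$. Let $W_n^k$ be the minimum expected distance over couplings of $p_n^k$ and $\pi_n$. Then
$$W_0^k=W_N^k=0,\qquad W_n^0\le n,\qquad\|p_n^k-\pi_n\|_1\le2W_n^k.$$
By Lemma 1, applying the same call to two states does not increase their distance.

For $x,y\in\mathscr C_{n+1}$, couple the freed units through a bijection from $x$ to $y$ that fixes $x\cap y$. The distance drops by one with probability $d(x,y)/(n+1)$ and is otherwise unchanged. Its expectation is thus multiplied by $n/(n+1)$.

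Both $p^k$ and $(\pi_n)$ satisfy (EC.13), with the same weights. Mixing the two couplings gives
$$(a+n)W_n^k\le nW_{n-1}^k+\frac{an}{n+1}W_{n+1}^{k-1}.$$
So $v_n^k=W_n^k/n$ satisfies (5) with an inequality. Induction on $n$ gives $v^k\le Tv^{k-1}$, and hence $v^k\le T^k\mathbf 1$.

Finally, $(n-1)r+a=(a+n)r$. Induction on $n$ in (5) gives $T\mathbf 1\le r\mathbf 1$, and therefore $T^k\mathbf 1\le r^k\mathbf 1$.

**Part 2.** Let $\mathcal E$ be the set of states in which the common last unit is busy. A call that finds at most $N-2$ units busy never takes this unit. By (EC.13), the numbers $u_n^k=p_n^k(\mathcal E)/n$ satisfy
$$(a+n)u_n^k=(n-1)u_{n-1}^k+au_{n+1}^{k-1}\qquad(1\le n\le N-1),$$
where $u_0^k:=0$ and $u_N^k=1/N$. The numbers $u_n=\pi_n(\mathcal E)/n$ satisfy the same equations.

Induction on $n$ gives $u_n\le r\max_{l\le N}u_l$ for $n\le N-1$. The maximum is therefore $u_N=1/N$, and $u_n\le r/N$ for $n\le N-1$. The uniform start has $u_n^0=1/N$. On the coordinates $1,\dots,N-1$ we conclude that
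$$u^k-u=T^k(u^0-u)\ge\frac{1-r}N\,T^k\mathbf 1.$$
The claim follows from $\|p_n^k-\pi_n\|_1\ge2n|u_n^k-u_n|$ and $1-r=1/(1+a)$.

**Part 3.** Since $T$ is nonnegative, $\|T^k\mathbf 1\|_\infty^{1/k}\to r_N$. Parts 1 and 2 then show that the worst-case value of $\limsup_k(\max_n\|p_n^k-\pi_n\|_1)^{1/k}$ is $r_N$, and that $r_N\le r$.

Fix $s\in(0,r)$ and put $w_n=1-2^{n-N}$ for $0\le n\le N$. For $1\le n\le N-1$,
$$aw_{n+1}+s(n-1)w_{n-1}-s(a+n)w_n=\big(a-s(1+a)\big)w_n+2^{n-N}\Big(\frac{s(n-1)}2-a\Big).$$
The first term on the right is at least $(a-s(1+a))/2>0$. The second is negative only if $n<1+2a/s$, and it is then at least $-a\,2^{1+2a/s-N}$. For large $N$, the expression is thus nonnegative for all $n$.

Induction on $n$ in (5) now gives $Tw\ge sw$, so $r_N\ge s$. Since $s<r$ was arbitrary, $r_N\to r$. ∎

## EC.6. Proof of Theorem 3

**Part 1.** Equation (6) says that $\tilde P^k=\tilde P^{k-1}K$, where
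$$K=\lambda U(D-M)^{-1}=U\int_0^\infty\lambda e^{-\lambda t}\,e^{t(M-\operatorname{diag}\mu)}\,dt.$$
A step of $K$ is a call followed by service completions during an exponential time of rate $\lambda$. By (2), $\pi K=\pi$.

Start two coupled copies from adjacent states, and let $t_k$ be the total duration of $k$ steps. By Lemma 1, the copies still differ after these steps with probability at most $\mathbb Ee^{-\nu_{\min}t_k}=r^k$. Any two states are joined by a path of at most $N$ edges, so
$$\|K^k(x,\cdot)-K^k(y,\cdot)\|_1\le2Nr^k.$$
Averaging over $x\sim\tilde P^0$ and $y\sim\pi$ proves part 1.

**Part 2.** The same path argument shows that any two rows of $e^{tQ}$ are within $\ell^1$ distance $2\min(1,Ne^{-\nu_{\min}t})$. The entries of $PQ$ sum to zero, so
$$\|PQe^{tQ}\|_1\le\|PQ\|_1\min(1,Ne^{-\nu_{\min}t}).$$
Now use $\pi-P=\int_0^\infty PQe^{tQ}\,dt$ together with
$$\int_0^\infty\min(1,Ne^{-\nu_{\min}t})\,dt=\frac{1+\log N}{\nu_{\min}}.\qquad∎$$

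## EC.7. Proof of Proposition 1

Put $e_n=1-\Phi_n$, which is positive for $0\le n\le N-1$ by hypothesis. Since $\Phi_{n-1}\ge0$ and $\overline\mu_n\ge\underline\mu_n$, equation (7) gives
$$(\lambda+\underline\mu_n)\,e_n\le\underline\mu_ne_{n-1}-\lambda(\gamma_{n+1}-1).\tag{EC.14}$$
We have $\gamma_{n+1}\ge1$ and $\underline\mu_n\le n\bar\nu$, so $e_n\le\Pi_n$ by induction. Hence $1-\Phi\le e_{N-1}\le\Pi_{N-1}$.

Take $n=N-2$ in (EC.14). The left-hand side is positive, so
$$\lambda(\gamma_{N-1}-1)<(N-2)\,\bar\nu\,\Pi_{N-3}.$$
On the other hand,
$$\gamma_{N-1}-1=\frac{\max_i\nu_i-\nu_{\min}}{\underline\mu_{N-1}}\ge\frac{\max_i\nu_i-\nu_{\min}}{(N-1)\bar\nu}.$$
Combining the two inequalities proves the second bound. ∎
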